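# REDESCENDING *M*-TYPE SMOOTHING SPLINES AND THE RANDOM FIELD ISING CHAIN

Claude

*Autonomous unpublished manuscript*

An *M*-type smoothing spline of arbitrary order $m$ is studied when the loss is smooth and bounded, and its expectation under i.i.d. errors has exactly two minimum points, both nondegenerate. The knots are assumed asymptotically uniform on the scale of the bandwidth $h=\lambda^{1/2m}$, which requires $nh\to\infty$. If $nh^2$ stays bounded, then at all but a vanishing fraction of the knots the spline follows the branch prescribed by the ground state of an Ising chain in a random field. If $nh^2\to0$, explicit limits result for the number of switches between the branches, the share of each branch, and the prediction risk. The shares need not be equal, because a second order term rewards the branch along which noise is more easily fitted.

*Key words and phrases.* Smoothing splines, redescending *M*-estimates, modal regression, random field Ising model.

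**1. Introduction.** Suppose that

$$z_i=\theta(t_i)+\varepsilon_i,\qquad 1\le i\le n,$$

where $0\le t_1<\cdots<t_n\le1$, the errors are i.i.d., and $\theta$ lies in the Sobolev space $W_2^m[0,1]$. The *M*-type smoothing spline $\hat\theta$ of Huber (1979) minimizes

$$\frac1n\sum_{i=1}^n\rho(z_i-\xi(t_i))+\lambda\int_0^1\{\xi^{(m)}(t)\}^2\,dt \tag{1.1}$$

over $\xi\in W_2^m$. Write $\psi=\rho'$ and $h=\lambda^{1/2m}$.

Cox (1983) showed that the variational equation of (1.1) has a root close to a linear smoothing spline computed from pseudo data. His Theorem 3.1 does not use convexity of $\rho$. Convexity enters later, to identify that root with the minimizer. For a redescending $\psi$ the identification can fail, even with symmetric errors. As Freedman and Diaconis (1982) found for the location problem, the expected loss

$$R(x)=E\rho(\varepsilon_1-x)$$

may attain its minimum $R_0$ at two points $a_-<a_+$. Under symmetry, a minimum away from the origin always has a twin. A location estimate has to choose one of the two. A spline can follow $\theta+a_-$ in some places and $\theta+a_+$ in others. We ask where it follows each branch, and what this does to its risk.

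The answer involves four constants. Let $U=R-R_0$ and $c_\pm=R''(a_\pm)$, and put

$$v=\operatorname{Var}\{\rho(\varepsilon_1-a_-)-\rho(\varepsilon_1-a_+)\},\qquad b_\pm=\frac{E\psi^2(\varepsilon_1-a_\pm)}{8m\sin(\pi/2m)}\Big(\frac{c_\pm}2\Big)^{-1+1/2m}, \tag{1.2}$$

$$\sigma=\inf\int_{-\infty}^{\infty}\{U(u)+(u^{(m)})^2\}\,dx. \tag{1.3}$$

The infimum is over functions, locally in $W_2^m$, that equal $a_-$ near $-\infty$ and $a_+$ near $+\infty$. For $s\in\{-1,+1\}^n$ let $\nu(s)$ be the number of sign changes, and let $s^*$ minimize

$$\sigma h\,\nu(s)+\frac1n\sum_{i=1}^n\Big\{\rho(\varepsilon_i-a_{s_i})-\frac{b_{s_i}}{nh}\Big\}. \tag{1.4}$$

Thus $s^*$ is the ground state of an Ising chain in a random field. A switch costs $\sigma h$, and $b_\pm/(nh)$ is the gain from fitting noise along one branch.

Throughout, $\rho$ is smooth and bounded, $c_\pm>0$, $h\to0$, and the knots are asymptotically uniform on the scale $h$ (Assumptions 1 and 2). For equispaced knots the last condition says only that $nh\to\infty$. Theorem 5.1 shows that if $nh^2$ is bounded, then $\hat\theta(t_i)$ is close to $\theta(t_i)+a_{s_i^*}$ at all but $o_p(n)$ of the knots.

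Now let $nh^2\to0$, and set

$$\beta=b_+-b_-,\qquad \kappa=\frac{2\beta\sigma}{v},\qquad \Gamma=\frac{b_++b_-}2+\frac v{4\sigma}\,\kappa\coth\kappa. \tag{1.5}$$

Expressions in $\kappa$ are defined at $0$ by continuity. By Theorem 5.2, the following hold in probability:

$$\text{number of sustained switches}\sim\frac{v}{4\sigma^2}\Big(\frac\kappa{\sinh\kappa}\Big)^2\frac1{nh^2},$$

$$\text{share of the upper branch}\to\frac12\Big(1+\coth\kappa-\frac\kappa{\sinh^2\kappa}\Big),$$

$$\text{excess prediction risk}\sim\Big(1-\frac1{2m}\Big)\frac{\Gamma}{nh}.$$

The share depends on neither $\theta$ nor $\lambda$. It equals $\frac12$ only when $b_+=b_-$, although the branches have the same expected loss. Also $\Gamma>\max b_\pm$, so switching changes the leading constant of the risk from the value that linearization about either branch would give.

This range of $h$ is one of undersmoothing, and it lies outside Cox's conditions, which force $nh^2\to\infty$. Section 6 treats the remaining bandwidths. It gives the limit law of the number of switches when $nh^2$ has a positive finite limit, and shows that one branch is followed throughout when $nh^2\to\infty$.

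We have found no published description of the minimizer of (1.1) when $R$ has two minimum points. The general theory of Kalogridis (2020) assumes a convex loss. Work on modal regression either aims at a single mode (Feng, Fan and Suykens, 2020) or estimates the set of all local modes by kernel methods (Chen, Genovese, Tibshirani and Wasserman, 2016).

The chain itself is well understood. Its length scale was predicted by Imry and Ma (1975). Fisher, Le Doussal and Monthus (2001) placed its switches at the large extrema of the summed field, whose law was found by Neveu and Pitman (1989) and, with drift, by Faggionato (2009). Collin, Giacomin and Hu (2024) proved this picture for the nearest neighbor Gibbs measure. Cassandro, Orlandi, Picco and Vares (2005) and Orlandi and Picco (2009) treated the Kac model. The constant (1.3) is the surface tension of Modica and Mortola (1977), extended to higher orders by Fonseca and Mantegazza (2000) and Brusca, Donati and Solci (2025). Dirr and Orlandi (2009) studied a first order functional with an additive random field in three or more dimensions.

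We claim no novelty for the formulas for the chain in Section 4. The contribution is the passage from (1.1) to (1.4), for every $m$ and with no logarithmic margin in $nh\to\infty$, together with its consequences for the spline. The difficulty is that the gain from fitting noise between two switches has the same order as the cost of a switch, so both must be found with their exact constants.

Several matters are left open. We do not treat unbounded nonconvex losses, three or more minimum points, or data dependent $\lambda$. The results concern global minimizers, and say nothing about the root reached by iterative reweighting.

**2. Definitions and basic results.** The following are in force in all that follows.

ASSUMPTION 1. The function $\rho$ is even, bounded and nondecreasing on $[0,\infty)$, with $\rho(0)=0$. Its second derivative $\psi'$ is bounded and Lipschitz. The minimum of $R$ is attained at exactly two points $a_-<a_+$, and $c_\pm>0$.

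ASSUMPTION 2. The order $m\ge1$, the function $\theta\in W_2^m$ and the error law are fixed. The bandwidth $h=h_n$ is deterministic and tends to $0$. If $F_n(I)$ is the proportion of knots in an interval $I\subset[0,1]$, then

$$\Delta_n=h^{-1}\sup_{|I|\le h}\big|F_n(I)-|I|\big|\to0 .$$

REMARKS. (1) Since $\Delta_n\ge1/(nh)$, Assumption 2 implies $nh\to\infty$. For $t_i=i/n$ the condition on $\Delta_n$ is equivalent to $nh\to\infty$.

(2) Assumption 1 holds for $\rho(x)=1-e^{-x^2/2}$ when the errors are an equal mixture of $N(d,1)$ and $N(-d,1)$ with $d^2>2$. Here, as for all symmetric errors, $\beta=0$.

(3) For an example with $\beta>0$, take the biweight $\rho(x)=1-(1-x^2)_+^3$. Let the errors be a mixture of a point mass at $-3$ and the uniform law on $[2.5,3.5]$, weighted so that $R(-3)=R(3)$. Then $b_-=0<b_+$.

Assumption 1 implies that $\psi$ is bounded, that $E\psi(\varepsilon_1-a_\pm)=0$, and that $U(a_\pm+x)\le Cx^2$. Since $R(x)\to\sup\rho>R_0$ as $|x|\to\infty$, the function $U$ is bounded away from $0$ outside any neighborhood of $\{a_-,a_+\}$.

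Put $a_0=(a_-+a_+)/2$. If $v$ were $0$, we would have almost surely

$$\rho(\varepsilon_1-a_0)\le\max_\pm\rho(\varepsilon_1-a_\pm)=\rho(\varepsilon_1-a_+),$$

and $a_0$ would minimize $R$. Hence $v>0$.

PROPOSITION 2.1. *If $n\ge m$, then* (1.1) *has a minimizer.*

PROOF. Write a minimizing sequence as $p_k+w_k$, where $p_k$ is the Taylor polynomial of degree $m-1$ at $0$. Along a subsequence, $w_k\to w$ weakly in $W_2^m$ and uniformly, and each $p_k(t_i)$ converges in $[-\infty,\infty]$. If $m$ of these limits are finite, $p_k$ converges to a polynomial $p$. Otherwise let $p$ be any polynomial of degree less than $m$ that matches the finite limits. Since $\rho\le\rho(\pm\infty)$, the function $p+w$ is a minimizer. □

The symbols $\hat\theta$ and $s^*$ denote any measurable choices of minimizers.

In counting switches we ignore brief oscillations. Fix a sequence $L_n$ with

$$L_n\to\infty,\qquad L_n/(nh)\to0 .$$

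A *long run* is a maximal interval, of length at least $L_nh$, on which $\hat\theta-\theta-a_0$ does not vanish. Each long run has a sign. Let $\hat\nu$ be the number of sign changes in the sequence of long runs. This is the number of sustained switches mentioned in Section 1.

It is convenient to measure length in bandwidths. Put

$$T=1/h,\qquad N=nh,\qquad \Lambda=T/N=n/N^2=1/(nh^2),\qquad x_i=t_i/h .$$

Let $u(x)=(\xi-\theta)(hx)$ and $\vartheta(x)=h^m\theta^{(m)}(hx)$. For $\alpha>0$ define

$$\mathcal E(u)=\frac1N\sum_i\rho(\varepsilon_i-u(x_i))+\int_0^T\{(\alpha-1)U(u)+(u^{(m)}+\vartheta)^2\}\,dx. \tag{2.1}$$

When $\alpha=1$, (1.1) equals $h\mathcal E(u)$, and we write $\hat u$ for the function corresponding to $\hat\theta$. Note that

$$J_n\equiv\int_0^T\vartheta^2\,dx=h^{2m-1}\int_0^1(\theta^{(m)})^2\,dt\to0 .$$

Values $\alpha\ne1$ are needed only to compute the risk. Until the end of Section 4, $\alpha$ is fixed, and $\sigma$ and $b_\pm$ are understood to be computed from $\alpha U$ and $\alpha c_\pm$. By a change of scale in (1.3), this amounts to the substitution

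$$\sigma\mapsto\alpha^{1-1/2m}\sigma,\qquad b_\pm\mapsto\alpha^{-1+1/2m}b_\pm. \tag{2.2}$$

The letter $C$ denotes constants depending only on $m$, $\rho$, $\alpha$ and the error law, and $j$ denotes a sign. For an interval $I$, let $n_I$ be the number of $x_i$ in $I$, and put

$$\|w\|_I^2=\int_I\{w^2+(w^{(m)})^2\},\qquad \mathcal F_I(u)=\int_I\{\alpha U(u)+(u^{(m)})^2\}.$$

If $|I|\ge1$ and $\Delta_n\le1$, then Sobolev's inequalities, applied to pieces of length between $1$ and $2$, give

$$\sup_Iw^2+\sum_{k\le m}\int_I(w^{(k)})^2+\frac1N\sum_{x_i\in I}w(x_i)^2\le C\|w\|_I^2. \tag{2.3}$$

LEMMA 2.2. (a) *Given $\delta>0$ and $\ell\ge1$, there is $\delta_1>0$ such that $\mathcal F_I(u)\ge\delta_1$ whenever $1\le|I|\le2\ell$ and $\min_j\|u-a_j\|_I>\delta$.*

(b) $0<\sigma<\infty$.

(c) *Suppose $I$ and $I'$ are nonoverlapping intervals of length at least $1$, with $\|u-a_-\|_I\le\delta$ and $\|u-a_+\|_{I'}\le\delta$. If $I''$ is the interval between them, then $\mathcal F_{I''}(u)\ge\sigma-C\delta^2$.*

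PROOF. (a) Otherwise there is a sequence $u_k$ of counterexamples with $\mathcal F(u_k)\to0$. Map the intervals affinely to $[0,1]$. Then $u_k=p_k+w_k$, where $p_k$ is a polynomial of degree less than $m$ and $w_k\to0$ in $W_2^m$. Moreover $\operatorname{dist}(p_k,\{a_-,a_+\})\to0$ in measure.

The $p_k$ are bounded, since otherwise a subsequence of $|p_k|$ would tend to $\infty$ almost everywhere. Any limit is a polynomial with values in $\{a_-,a_+\}$, hence a constant $a_j$. This contradicts $\|u_k-a_j\|>\delta$.

(b) Finiteness is clear. Every function admitted in (1.3) takes the value $a_0$. Apply (2.3) and (a) to a unit interval containing such a point.

(c) Multiply $u-a_-$ on $I$, and $u-a_+$ on $I'$, by smooth cutoffs that equal $1$ next to $I''$ and vanish at distance $1$ from it. Extend by constants, and reflect if necessary. The result is admitted in (1.3). By (2.3), the integral outside $I''$ is at most $C\delta^2$. □

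**3. Approximation theorem.** For $\gamma>0$ let

$$H_\gamma(s)=\gamma\,\nu(s)+\sum_{i=1}^n\Big\{\frac{\rho(\varepsilon_i-a_{s_i})}N-\frac{b_{s_i}}{N^2}\Big\},$$

so that (1.4) is $hH_\sigma(s)$.

Given $\ell\ge1$, divide $[0,T]$ into $\lfloor T/\ell\rfloor$ equal *blocks*. Their length lies in $[\ell,2\ell)$. Given $\delta>0$ and a function $u$, call a block $I$ *pure with sign $j$* if $\|u-a_j\|_I\le\delta$, and *mixed* if it is not pure. We take $\delta$ so small that, by (2.3), $u-a_0$ has sign $j$ throughout the closure of such a block. Adjacent pure blocks then have the same sign.

Let $K(u)$ be the number of mixed blocks. Define $s(u)\in\{-1,+1\}^n$ by giving the knots of each pure block its sign. Knots of a mixed block receive the sign of the preceding pure block, or of the first pure block if none precedes. If no block is pure, all signs are $+1$.

THEOREM 3.1. *There is a constant $C_0$ with the following property. For every sufficiently small $\eta>0$, one can choose $\ell$, $\delta\le\eta$ and $\delta_1\in(0,1]$ so that, for all large $n$,*

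$$\mathcal E(u)\ge H_{\sigma-C_0\eta}(s(u))+\eta\delta_1K(u)-Z_n-J_n/\eta\qquad\text{for all }u, \tag{3.1}$$

$$\inf\mathcal E\le\min H_{\sigma+C_0\eta}+Z_n+2J_n/\eta. \tag{3.2}$$

*Here $Z_n\ge0$ is a random variable, not depending on $u$, with $EZ_n\le C_0\eta\Lambda$.*

The proof requires two lemmas. The first evaluates the gain from fitting noise. It is a blockwise form of Cox's linearization and of his use of a Green's function. For a block $I$, put

$$\zeta_I^j(w)=\frac1N\sum_{x_i\in I}\psi(\varepsilon_i-a_j)w(x_i),\qquad Q_I^j(w)=\int_I\Big\{\frac{\alpha c_j}2w^2+(w^{(m)})^2\Big\}.$$

Let $q_I^j$ be the maximum of $\zeta_I^j-Q_I^j$ over $W_2^m(I)$. Let $\tilde q_I^j$ be its maximum over those $w$ which vanish, with their first $m-1$ derivatives, at both ends of $I$.

LEMMA 3.2. *If $\Delta_n\le1$, then for $q=q_I^j$ and for $q=\tilde q_I^j$,*

$$E\,\big|q-b_jn_I/N^2\big|\le C\sqrt\ell/N .$$

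PROOF. Let $G$ and $\tilde G$ be the reproducing kernels of the two spaces under the squared norm $Q_I^j$. Writing $\psi_i=\psi(\varepsilon_i-a_j)$, we have

$$q_I^j=\frac1{4N^2}\sum_{i,k}G(x_i,x_k)\psi_i\psi_k,$$

and the same formula with $\tilde G$ gives $\tilde q_I^j$.

In either space, the kernel at $(x,x)$ is $\sup w(x)^2/Q_I^j(w)$. On the whole line the corresponding supremum is

$$g=\frac1{2\pi}\int_{-\infty}^\infty\frac{d\omega}{\alpha c_j/2+\omega^{2m}}=\frac{(\alpha c_j/2)^{-1+1/2m}}{2m\sin(\pi/2m)},$$

and $b_j=gE\psi_1^2/4$. Extension by zero, restriction, and (2.3) show in turn that

$$\tilde G(x,x)\le g\le G(x,x)\le C.$$

Suppose $x$ is at distance at least $\sqrt\ell$ from the ends of $I$. Choose a cutoff $0\le\chi\le1$ supported inside $I$, with $\chi(x)=1$ and $|\chi^{(k)}|\le C/\sqrt\ell$ for $1\le k\le m$. By (2.3), $Q_I^j(\chi w)\le(1+C/\sqrt\ell)\,Q_I^j(w)$. Hence both kernels at $(x,x)$ are within $C/\sqrt\ell$ of $g$. At most $CN\sqrt\ell$ knots are nearer to the ends, and so

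$$|Eq-b_jn_I/N^2|\le C\sqrt\ell/N.$$

Finally, (2.3) gives $\sum_kG(x_i,x_k)^2\le CN\,G(x_i,x_i)\le CN$, and likewise for $\tilde G$. The $\psi_i$ are independent, centered and bounded, so $\operatorname{Var}q\le CN^{-4}\,n_IN\le C\ell/N^2$. □

Given $M$ and $\delta_2>0$, call a block $I$ *good* if the following two conditions hold, and *bad* otherwise.

(i) For each of the six functions $f=\rho(\cdot-a_j)$, $\psi(\cdot-a_j)$, $\psi'(\cdot-a_j)$, and every interval $I'\subset I$,

$$\Big|\frac1N\sum_{x_i\in I'}f(\varepsilon_i)-|I'|\,Ef(\varepsilon_1)\Big|\le\delta_2 .$$

(ii) For every $u$ with $\int_I(u^{(m)})^2\le M$,

$$\Big|\frac1N\sum_{x_i\in I}\rho(\varepsilon_i-u(x_i))-\int_IR(u)\Big|\le\delta_2 .$$

LEMMA 3.3. *For fixed $\ell$, $M$ and $\delta_2$ there is $c>0$ such that, for all large $n$, each block is bad with probability at most $e^{-cN}$.*

PROOF. Assumption 2 gives $n_{I'}/N-|I'|\to0$, uniformly over blocks and their subintervals. Condition (i) is therefore covered by Hoeffding's maximal inequality.

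For (ii), cut $I$ into $k$ equal pieces of length $d\le1$. On each piece, $u$ is within $(Md)^{1/2}$ of a polynomial $p$ of degree less than $m$. Both $\rho$ and $R$ are Lipschitz. So for a suitable fixed $k$, it suffices to prove the bound on each piece, uniformly over such $p$, with $\delta_2/2k$ in place of $\delta_2$.

The function $R\circ p$ has total variation at most $2m\sup\rho$. Thus $N^{-1}\sum R(p(x_i))-\int R(p)\to0$ uniformly in $p$.

For the centered sum, use $\rho(y)=\int_0^\infty1\{|y|>r\}\,d\rho(r)$. This reduces the problem to indicators of the sets $\{(x,y):y>p(x)\}$ and $\{(x,y):y<p(x)\}$, which form Vapnik–Chervonenkis classes. The symmetrization argument of Vapnik and Chervonenkis (1971) requires only independence of the points $(x_i,\varepsilon_i)$. It bounds the probability of a fixed deviation by a polynomial in $N$ times $e^{-c'N}$, with $c'>0$. □

PROOF OF THEOREM 3.1. Let $\eta\le1/8$. Define

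$$\mathcal E_I^\pm(u)=\frac1N\sum_{x_i\in I}\rho(\varepsilon_i-u(x_i))+\int_I\{(\alpha-1)U(u)+(1\pm\eta)(u^{(m)})^2\},$$

and put $P_I^j=N^{-1}\sum_{x_i\in I}\rho(\varepsilon_i-a_j)$. Bounding the cross term in (2.1) gives

$$\sum_I\mathcal E_I^-(u)-J_n/\eta\le\mathcal E(u)\le\sum_I\mathcal E_I^+(u)+2J_n/\eta. \tag{3.3}$$

We choose the constants in the following order.

- Take $\ell\ge\eta^{-2}$ so large that some function $\phi$, equal to $a_-$ on $(-\infty,0]$ and to $a_+$ on $[\ell,\infty)$, has $\mathcal F_{\mathbb R}(\phi)\le\sigma+\eta$.
- Take $M\ge\sigma+1$ so large that $\int_I(u^{(m)})^2>M$ implies $\mathcal E_I^-(u)\ge R_0|I|+\sigma+1$. This is possible because $\rho\ge0$ and $U$ is bounded.
- Take $\delta\le\eta$ small, and then $\delta_1\le\min(1,\sigma)$ as in Lemma 2.2(a).
- Take $\delta_2\le\eta\delta_1/2$ small.

The further requirements on $\delta$ and $\delta_2$ appear below.

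*Estimates on a good block.* By (i) and integration by parts, replacing $N^{-1}\sum f(\varepsilon_i)w(x_i)$ by $Ef(\varepsilon_1)\int_Iw$ causes an error of at most $\delta_2(\sup|w|+\int|w'|)$. Apply this with $f=\psi'(\cdot-a_j)$ and $w^2$ in place of $w$, and expand $\rho$ and $U$ to second order. By (2.3), the total error is at most $C(\delta+\delta_2)\|w\|_I^2$ when $\|w\|_I\le\delta$. For small $\delta$ and $\delta_2$ we obtain

$$\big|\mathcal E_I^\pm(a_j+w)-P_I^j+\zeta_I^j(w)-Q_I^j(w)\big|\le2\eta\,Q_I^j(w),\qquad\|w\|_I\le\delta. \tag{3.4}$$

Consequently, if $I$ is pure with sign $j$,

$$\mathcal E_I^-(u)\ge P_I^j-q_I^j/(1-2\eta). \tag{3.5}$$

The same integration by parts gives $|\zeta_I^j(w)|\le C\delta_2\sqrt\ell\,\|w\|_I$. The maximizer $\tilde w$ that defines $\tilde q_I^j$ satisfies $Q_I^j(\tilde w)=\zeta_I^j(\tilde w)/2=\tilde q_I^j$. Hence $\|\tilde w\|_I\le\delta$ if $\delta_2$ is small, and (3.4) yields

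$$\mathcal E_I^+(a_j+\tilde w)\le P_I^j-(1-2\eta)\tilde q_I^j. \tag{3.6}$$

If $I$ is mixed, then for either sign $j$,

$$\mathcal E_I^-(u)\ge P_I^j+(1-2\eta)\min\{\mathcal F_I(u),\sigma\}. \tag{3.7}$$

When $\int_I(u^{(m)})^2>M$, this follows from (i) and the choice of $M$. Otherwise (i) and (ii) give $\mathcal E_I^-(u)-P_I^j\ge(1-\eta)\mathcal F_I(u)-2\delta_2$, and $2\delta_2\le\eta\delta_1\le\eta\mathcal F_I(u)$.

*The error term.* On a bad block, $\mathcal E_I^-(u)-P_I^j\ge-C\ell$. With $C$ sufficiently large, put

$$Z_n=C\sum_I\Big[\sum_j\Big(\Big|q_I^j-\frac{b_jn_I}{N^2}\Big|+\Big|\tilde q_I^j-\frac{b_jn_I}{N^2}\Big|\Big)+\frac{\eta n_I}{N^2}+\ell\,1\{I\text{ is bad}\}\Big].$$

By Lemmas 3.2 and 3.3, for large $n$,

$$EZ_n\le C(\Lambda/\sqrt\ell+\eta\Lambda+Te^{-cN})\le C_0\eta\Lambda.$$

*The lower bound.* Let $s=s(u)$, and let $\Sigma$ be the sum of $\min\{\mathcal F_I(u),\sigma\}$ over the mixed blocks. Adding (3.5), (3.7) and the bound for bad blocks, and using $b_j\ge0$, we get

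$$\sum_I\mathcal E_I^-(u)\ge H_\sigma(s)-\sigma\nu(s)+(1-2\eta)\Sigma-Z_n .$$

Now $\Sigma\ge\delta_1K(u)$. Each sign change of $s$ corresponds to its own string of mixed blocks, lying between pure blocks of opposite signs. So Lemma 2.2(c) gives $\Sigma\ge(\sigma-\eta)\nu(s)$ if $\delta$ is small. Therefore

$$(1-2\eta)\Sigma\ge(1-3\eta)(\sigma-\eta)\nu(s)+\eta\delta_1K(u),$$

and (3.1) follows from (3.3).

*The upper bound.* Let $s$ be arbitrary. For a block $I$, let $j$ be the value of $s$ at its first knot. Let $j'$ be the value at the first knot of the next block, or at $x_n$ if $I$ is last. Let $\nu_I$ count the sign changes between these two knots, so that $\sum\nu_I=\nu(s)$.

If $I$ is good and $\nu_I=0$, put $u=a_j+\tilde w$ on $I$. In all other cases put $u=a_j$ if $j=j'$, and let $u$ be a translate of $\phi$ or of its reflection, passing from $a_j$ to $a_{j'}$, if $j\ne j'$. These pieces join to a function in $W_2^m$.

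Good blocks with $\nu_I=0$ are covered by (3.6). On a good block with $\nu_I\ge1$, conditions (ii) and (i) give

$$\mathcal E_I^+(u)\le R_0|I|+(1+\eta)(\sigma+\eta)+\delta_2,$$

$$\frac1N\sum_{x_i\in I}\rho(\varepsilon_i-a_{s_i})\ge R_0|I|-(\nu_I+1)\delta_2 .$$

Also $\sum_{x_i\in I}b_{s_i}/N^2\le C\ell/N\le\eta$ for large $n$. So $\mathcal E_I^+(u)$ exceeds the part of the sum in $H_\gamma(s)$ coming from $I$ by at most $(\sigma+C\eta)\nu_I$. On a bad block the excess is at most $C\ell$. Summing over the blocks and using (3.3) proves (3.2). □

**4. The two-state chain.** Put $Y_i=\rho(\varepsilon_i-a_-)-\rho(\varepsilon_i-a_+)$. These variables are i.i.d. and bounded, with mean $0$ and variance $v$. Define

$$e_n(\gamma,\mu)=\min_s\Big\{\gamma\nu(s)-\frac12\sum_is_i\Big(\frac{Y_i}N+\frac\mu{N^2}\Big)\Big\}.$$

For $\mu=\beta$, the expression in braces differs from $H_\gamma(s)$ by a quantity free of $s$ and $\gamma$. More precisely,

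$$\min H_\gamma=T\bar\rho_n-\tfrac12(b_++b_-)\Lambda+e_n(\gamma,\beta),\qquad\bar\rho_n=\frac1{2n}\sum_{i,j}\rho(\varepsilon_i-a_j). \tag{4.1}$$

For a continuous path $y$ on $[0,t]$ with $y(0)=0$, let

$$e(y,\gamma)=\inf_s\Big\{\gamma\nu(s)-\frac12\int s\,dy\Big\},$$

where $s$ ranges over step functions with values $\pm1$. Then $e_n(\gamma,\mu)=e(y,\gamma)$ when $y$ interpolates linearly the partial sums of $Y_i/N+\mu/N^2$. Indeed, a switch between grid points can be moved, without increasing the objective, until it meets a grid point or another switch.

Let $f=y+k_--k_+$ be the reflection of $y$ in $[-\gamma,\gamma]$. Thus $k_\pm$ are continuous and nondecreasing, start from $0$, and increase only when $f=\pm\gamma$. List the signs of the barriers successively visited by $f$, and append the sign of $f(t)$ if it is nonzero. Let $\bar\nu(y,\gamma)$ be the number of sign changes in this list. The reflected path is a continuous version of the hard wall process used by Collin, Giacomin and Hu (2024).

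LEMMA 4.1. *We have $e(y,\gamma)=-\frac12\{|f(t)|+k_+(t)+k_-(t)\}$, and the infimum is attained by a function with $\bar\nu(y,\gamma)$ switches. Moreover $e(y,\gamma)$ is continuous in $y$ for the uniform norm.*

PROOF. Let $r$ run over the switch points of $s$. Integration by parts gives

$$\gamma\nu(s)-\frac12\int s\,dy=\sum_r\{\gamma+s(r+)f(r)\}-\frac12s(t)f(t)+\frac12\int s\,(dk_--dk_+).$$

The summands are nonnegative, so this is at least the stated value. For equality, start $s$ with the first sign in the list (either sign if the list is empty). At each sign change in the list, switch at the last visit to the barrier being left.

If $\sup|y-y'|\le\omega<\gamma$, then integration by parts also gives

$$e(y,\gamma-\omega)-\omega\le e(y',\gamma)\le e(y,\gamma+\omega)+\omega.$$

Since $e(y,\cdot)$ is finite and concave, it is continuous, and the last assertion follows. □

We use the inequality of Lépingle (1976). If $\mathcal V$ is the 3-variation of a martingale $0=M_0,\dots,M_k$ and $p>1$, then $E\mathcal V^p\le C_pE|M_k|^p$. For the partial sums of at most $wN^2$ consecutive terms $Y_i/N+\mu/N^2$, it gives

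$$E\mathcal V^p\le C_{p,\mu}(w^{p/2}+w^p),\qquad p\ge2. \tag{4.2}$$

Below, $B$ is a standard Brownian motion, and $\tau_1,\tau_2,\dots$ are independent copies of its exit time from $(-1,1)$.

LEMMA 4.2. *Suppose $\Lambda\to\Lambda_0\in(0,\infty]$. The finite dimensional laws of $e_n/\Lambda$ converge to those of a concave function $e_\infty(\gamma,\mu)$. At each fixed point, $e_\infty$ almost surely has both partial derivatives.*

(a) *If $\Lambda_0=\infty$, then $e_\infty(\gamma,\mu)=-\frac12\mu\coth(2\mu\gamma/v)$, interpreted as $-v/4\gamma$ when $\mu=0$.*

(b) *If $\Lambda_0<\infty$, let $y_\mu(t)=\sqrt v\,B(t)+\mu t$ on $[0,\Lambda_0]$. Then $\Lambda_0e_\infty=e(y_\mu,\gamma)$ and $\Lambda_0\,\partial_\gamma e_\infty=\bar\nu(y_\mu,\gamma)$. For $k\ge1$,*

$$P[\bar\nu(y_0,\gamma)\ge k]=P[\tau_1+\cdots+\tau_k\le v\Lambda_0/4\gamma^2]. \tag{4.3}$$

PROOF. (b) Convergence follows from Donsker's theorem and Lemma 4.1.

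To prove (4.3), take $v=1$. Replace $\Lambda_0$ by an independent exponential time of rate $r$, and put $x=\gamma\sqrt{2r}$. Before this time, $f$ reaches a first barrier with probability $\operatorname{sech}x$. Starting from one barrier, it reaches the other with probability $\operatorname{sech}2x$. Starting from one barrier, the probability that time expires before the other is reached, with $f$ in the opposite half of the interval, is

$$2r\int_\gamma^{2\gamma}\frac{\sinh\{\sqrt{2r}\,(2\gamma-z)\}}{\sqrt{2r}\cosh2x}\,dz=\frac{\cosh x-1}{\cosh2x}.$$

By the strong Markov property,

$$P[\bar\nu\ge k]=\operatorname{sech}x\,(\operatorname{sech}2x)^{k-1}\,\frac{1+(\cosh x-1)}{\cosh2x}=(\operatorname{sech}2x)^k.$$

This equals $E\exp\{-4\gamma^2r(\tau_1+\cdots+\tau_k)\}$. Both sides of (4.3) are continuous in $\Lambda_0$, since almost surely $f(\Lambda_0)\notin\{0,\pm\gamma\}$. Uniqueness of Laplace transforms now gives (4.3).

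By Lemma 4.1, $\bar\nu(y,\gamma)$ is a supergradient of $e(y,\cdot)$ at $\gamma$. Hence both one-sided derivatives lie between $\bar\nu(y,\gamma+\omega)$ and $\bar\nu(y,\gamma-\omega)$. For $y=y_0$ these are ordered integers, and by (4.3) their laws have the same limit as $\omega\to0$. So $\partial_\gamma e$ exists almost surely and equals $\bar\nu$.

By concavity and Fubini's theorem, $\partial_\mu e(y_\mu,\gamma)$ exists almost surely for almost every $\mu$. The laws of the $y_\mu$ are mutually absolutely continuous, so both conclusions hold for every $\mu$.

(a) Fix $w$, and cut the sequence into segments of $\lfloor wN^2\rfloor$ terms and one shorter segment. Then $e_n$ differs from the sum of the minima over the segments by at most $\gamma$ per cut.

Since $|x|\le\gamma+|x|^3/\gamma^2$, each of these minima lies between $-\gamma/2-\mathcal V^3/2\gamma^2$ and $0$. By (4.2) they are bounded in $L^2$. Chebyshev's inequality and part (b) give

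$$\big|e_n/\Lambda-w^{-1}Ee(y_\mu|_{[0,w]},\gamma)\big|\le\gamma/w+o_p(1).$$

Now let $w\to\infty$. We have $Ek_+(w)-Ek_-(w)=\mu w+O(1)$. For $\mu\ne0$, Itô's formula applied to $\exp(-2\mu f/v)$ gives

$$e^{2\mu\gamma/v}Ek_-(w)-e^{-2\mu\gamma/v}Ek_+(w)=O(1).$$

Hence $E(k_++k_-)(w)=w\mu\coth(2\mu\gamma/v)+O(1)$. For $\mu=0$, Itô's formula applied to $f^2$ gives $wv/2\gamma+O(1)$ instead. Lemma 4.1 completes the proof. □

Let $d(s,s')$ be the number of places at which two sequences differ. The next result shows that the ground state is stable. Differentiating a limiting energy for such a purpose is a familiar device in statistical mechanics; see Aizenman and Wehr (1990).

PROPOSITION 4.3. *Suppose $\Lambda\to\Lambda_0\in(0,\infty]$. Let $s$ and $s'$ be random sequences of signs.*

(a) *If $H_\sigma(s)-\min H_\sigma=o_p(\Lambda)$, then $d(s,s^*)=o_p(n)$ and $\nu(s)-\nu(s^*)=o_p(\Lambda)$. Moreover, in law,*

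$$\nu(s^*)/\Lambda\to\partial_\gamma e_\infty(\sigma,\beta),\qquad n^{-1}\textstyle\sum_is_i^*\to-2\,\partial_\mu e_\infty(\sigma,\beta). \tag{4.4}$$

(b) *If $d(s',s^*)=o_p(n)$, then $\nu(s')\ge\nu(s^*)-o_p(\Lambda)$.*

PROOF. (a) Put $D=H_\sigma(s)-\min H_\sigma$. Using $s$ as a competitor at $\gamma=\sigma\pm\omega$ gives

$$e_n(\sigma+\omega,\beta)-e_n(\sigma,\beta)-D\le\omega\,\nu(s)\le e_n(\sigma,\beta)-e_n(\sigma-\omega,\beta)+D .$$

Varying $\mu$ instead gives the analogous bounds for $-\sum s_i/2N^2$. Divide by $\omega\Lambda$, let $n\to\infty$, and then let $\omega\to0$. By Lemma 4.2, the upper and lower bounds have the same limit. This proves (4.4). It also shows that $\nu/\Lambda$ and $n^{-1}\sum s_i$ agree up to $o_p(1)$ for any two sequences with $D=o_p(\Lambda)$.

For the coordinatewise maximum and minimum,

$$H_\sigma(s\vee s^*)+H_\sigma(s\wedge s^*)\le H_\sigma(s)+H_\sigma(s^*).$$

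So both of these sequences have $D=o_p(\Lambda)$. Their sums differ by $2d(s,s^*)$, which is therefore $o_p(n)$.

(b) We may suppose $\nu(s^*)\ge1$. Reversing a maximal constant stretch of $s^*$ removes at least one switch. By optimality, the terms $Y_i/N+\beta/N^2$ in each stretch have a sum of modulus at least $\sigma$.

Fix a small $\omega>0$, and call a stretch short if it has at most $\omega N^2$ terms. Every short stretch lies in one of at most $\Lambda/\omega+1$ fixed windows of at most $3\omega N^2$ terms. A window contains at most $\mathcal V^3/\sigma^3$ stretches. By (4.2), the expected number of short stretches is $O(\omega^{1/2}\Lambda)$.

Among the other stretches, at most $d(s',s^*)/\omega N^2=o_p(\Lambda)$ contain no place where $s'=s^*$. Deleting one stretch from an alternating list removes at most two sign changes. Letting $\omega\to0$ gives the result. □

**5. Light smoothing.** From now on $\alpha=1$ unless otherwise stated.

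THEOREM 5.1. *Under Assumptions* 1 *and* 2*, suppose $\limsup nh^2<\infty$. Let $s^*$ minimize* (1.4)*. Then for every $\omega>0$,*

$$\frac1n\#\{i:|\hat\theta(t_i)-\theta(t_i)-a_{s_i^*}|>\omega\}\to0$$

*in probability, and*

$$\hat\nu=\nu(s^*)+o_p(1/nh^2).$$

PROOF. By passing to subsequences we may assume $\Lambda\to\Lambda_0\in(0,\infty]$. Apply Theorem 3.1 with $\eta=\eta_n\to0$ so slowly that its conclusions hold for all large $n$, that $J_n/\eta\to0$, and that

$$\ell/(\eta\delta_1)\le\min(L_n,\,N/L_n). \tag{5.1}$$

Then $Z_n+J_n/\eta=o_p(\Lambda)$. Since $e_n$ is monotone in $\gamma$ and $e_\infty$ is continuous,

$$\min H_{\sigma\pm C_0\eta}=\min H_\sigma+o_p(\Lambda).$$

Write $s=s(\hat u)$ and $K=K(\hat u)$. From (3.1) and (3.2),

$$\inf\mathcal E=\min H_\sigma+o_p(\Lambda), \tag{5.2}$$

$$H_{\sigma-C_0\eta}(s)+\eta\delta_1K\le\min H_{\sigma-C_0\eta}+o_p(\Lambda). \tag{5.3}$$

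Thus $K=o_p(\Lambda/\eta\delta_1)$. Also

$$(\sigma/2-C_0\eta)\,\nu(s)\le H_{\sigma-C_0\eta}(s)-\min H_{\sigma/2}=O_p(\Lambda).$$

It follows that $H_\sigma(s)=H_{\sigma-C_0\eta}(s)+o_p(\Lambda)=\min H_\sigma+o_p(\Lambda)$. By Proposition 4.3(a),

$$d(s,s^*)=o_p(n),\qquad\nu(s)=\nu(s^*)+o_p(\Lambda).$$

By (5.1), the number of knots within distance $L_n$ of a mixed block is at most

$$CK(L_n+\ell)N=o_p(\Lambda N^2)=o_p(n). \tag{5.4}$$

On pure blocks, $|\hat u(x_i)-a_{s_i}|\le C\delta\to0$. This proves the first assertion.

A long run that contains a pure block has the sign of that block. So the signs of such runs change at most $\nu(s)$ times. Any other long run contains at least $L_n/4\ell$ mixed blocks. By (5.1) there are at most $4K\ell/L_n=o_p(\Lambda)$ of these, and hence $\hat\nu\le\nu(s)+o_p(\Lambda)$.

For the reverse inequality, let $s'_i$ be the sign of the long run containing $x_i$. If there is no such run, use the preceding one, or the first one if none precedes, or $+1$ if there are no long runs. Then $\nu(s')\le\hat\nu$.

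Since $L_n=o(T)$, a knot at distance more than $L_n$ from all mixed blocks lies in a long run of sign $s_i$. By (5.4), $d(s',s^*)=o_p(n)$. Proposition 4.3(b) now gives $\hat\nu\ge\nu(s^*)-o_p(\Lambda)$. □

THEOREM 5.2. *Under Assumptions* 1 *and* 2*, suppose $nh^2\to0$. With $\kappa$ and $\Gamma$ as in* (1.5)*, the following limits hold in probability.*

(a) *The number of sustained switches satisfies*

$$nh^2\,\hat\nu\to\frac v{4\sigma^2}\Big(\frac\kappa{\sinh\kappa}\Big)^2 .$$

(b) *The share of the upper branch satisfies*

$$\frac1n\#\{i:\hat\theta(t_i)-\theta(t_i)>a_0\}\to\frac12\Big(1+\coth\kappa-\frac\kappa{\sinh^2\kappa}\Big).$$

(c) *The prediction risk, the roughness and the residual loss satisfy*

$$nh\Big\{\int_0^1R(\hat\theta-\theta)\,dt-R_0\Big\}\to\Big(1-\frac1{2m}\Big)\Gamma,$$

$$nh\,\lambda\int_0^1(\hat\theta^{(m)})^2\,dt\to\frac\Gamma{2m},$$

$$nh\Big\{\frac1n\sum_i\rho(z_i-\hat\theta(t_i))-R_0\Big\}\to-\Big(1+\frac1{2m}\Big)\Gamma .$$

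PROOF. Parts (a) and (b) follow from Theorem 5.1 and (4.4), on differentiating the formula of Lemma 4.2(a).

For (c), let $\alpha,\tau>0$. Let $M_n(\alpha,\tau)$ be the infimum over $\xi$ of

$$\frac1n\sum_i\rho(z_i-\xi(t_i))+(\alpha-1)\int_0^1U(\xi-\theta)\,dt+\tau\lambda\int_0^1(\xi^{(m)})^2\,dt.$$

Assumption 2 is preserved when $\lambda$ is replaced by $\tau\lambda$. The derivation of (5.2) uses only Theorem 3.1 and Lemma 4.2, so it holds for every $\alpha$. The substitution (2.2) leaves $\kappa$ unchanged and multiplies $\Gamma$ by $\alpha^{-1+1/2m}$. Combining (5.2), (4.1) and Lemma 4.2(a), we obtain

$$nh\{M_n(\alpha,\tau)-\bar\rho_n\}\to-\Gamma\,\alpha^{-1+1/2m}\,\tau^{-1/2m} \tag{5.5}$$

in probability.

Using $\hat\theta$ as a competitor gives

$$M_n(\alpha,\tau)\le M_n(1,1)+(\alpha-1)\int_0^1U(\hat\theta-\theta)\,dt+(\tau-1)\lambda\int_0^1(\hat\theta^{(m)})^2\,dt.$$

Let each of $\alpha$ and $\tau$ approach $1$ from both sides, with the other equal to $1$. Then (5.5) yields the first two limits in (c).

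The third follows by subtracting the penalty from $M_n(1,1)$, since $nh(\bar\rho_n-R_0)=O_p(n^{1/2}h)\to0$. □

REMARKS. (1) The limit in (b) lies strictly between $0$ and $1$, and exceeds $\frac12$ exactly when $b_+>b_-$. In the biweight example of Section 2, the spline spends the larger part of the interval on the scattered cluster, although the other cluster lies exactly on a smooth curve.

(2) By (c), the residual loss understates the prediction risk by $2\Gamma/(nh)$ to first order. Linearization about the branch $j$ would give $2b_j/(nh)$. For $\rho(x)=x^2$, the expression $2b_j/(nh)$ is asymptotically the usual $2n^{-1}\operatorname{Var}(\varepsilon_1)\operatorname{tr}A$, where $A$ is the influence matrix. With symmetric errors the ratio of the true value to the linearized one is $1+v/(4\sigma b_+)$.

(3) The term $b_{s_i}/(nh)$ cannot be omitted from (1.4). If $\beta\ne0$, then by (4.4) the chain without this term would give the upper branch the share $\frac12$, contrary to (b).

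**6. Heavier smoothing.** Two cases remain.

THEOREM 6.1. *Under Assumptions* 1 *and* 2*, suppose $1/(nh^2)\to\Lambda_0\in(0,\infty)$. Then $P[\hat\nu=\nu(s^*)]\to1$, and $\hat\nu$ converges in law to $\bar\nu(y_\beta,\sigma)$, with $y_\beta$ as in Lemma* 4.2(b)*. If $\beta=0$, in particular if the errors are symmetric, then for $k\ge1$,*

$$P[\hat\nu\ge k]\to P[\tau_1+\cdots+\tau_k\le v\Lambda_0/4\sigma^2].$$

PROOF. By Theorem 5.1, the integer $\hat\nu-\nu(s^*)$ is $o_p(1)$. Now apply (4.4) and Lemma 4.2(b). □

THEOREM 6.2. *Under Assumptions* 1 *and* 2*, suppose $nh^2\to\infty$. There is a random sign $j=j_n$ such that $\sup|\hat\theta-\theta-a_j|\to0$ in probability. For $0\le p\le m$,*

$$\int_0^1\{(\hat\theta-\theta-a_j)^{(p)}\}^2\,dt=O_p\big(h^{-2p}\{\lambda+(nh)^{-1}\}\big).$$

PROOF. Fix a small $\eta$. Since $\Lambda\to0$, the partial sums of $Y_i/N+\beta/N^2$ tend to $0$ uniformly in probability. By Lemma 4.1, $e_n(\gamma,\beta)\to0$ in probability for each $\gamma$. Theorem 3.1 and (4.1) then give $\eta\delta_1K(\hat u)\le o_p(1)$.

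So, with probability tending to one, all blocks are pure and share a sign $j$. As $\delta\le\eta$ is arbitrarily small, the first assertion follows.

Since $T\le N$ eventually, Lemma 3.3 shows that all blocks are also good, with probability tending to one. Put $w=\hat u-a_j$. We combine $\mathcal E(\hat u)\le\mathcal E(a_j)$ with (3.3), (3.4) and the inequality $\zeta_I^j(w)\le2q_I^j+\frac12Q_I^j(w)$. This gives

$$\big(\tfrac12-2\eta\big)\sum_IQ_I^j(w)\le2\sum_I(q_I^++q_I^-)+2J_n/\eta .$$

By Lemma 3.2 the right side is $O_p(\Lambda+J_n)$. Apply (2.3) on $[0,T]$ and return to the variable $t$, which multiplies $\int(w^{(p)})^2$ by $h^{1-2p}$. Since $h\Lambda=1/(nh)$ and $hJ_n=O(\lambda)$, the proof is complete. □

REMARK. The usual choice $\lambda=n^{-2m/(2m+1)}$ falls under Theorem 6.2. At that bandwidth the tie costs only an additive constant, and for $1\le p<m$ the derivative $\theta^{(p)}$ is estimated with integrated squared error $O_p(n^{-2(m-p)/(2m+1)})$.
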